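# The Price of Non-Uniform Data for the Weighted Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted trace-norm regression corrects for non-uniform sampling by multiplying the preference matrix entrywise by a weight inside the penalty. Chen and Bayati (2021) allow arbitrary positive weights and model the sampling matrix as low rank. We ask how well the best such weight can do. Let $\mu$ be the ratio of the largest to the smallest sampling probability. Margin weights can lose a factor $\mu$ in squared prediction error relative to the rate under uniform sampling. For every sampling matrix of bounded rank, we give a closed-form weight that loses only $\sqrt\mu$. We then show that the exponent $1/2$ is optimal over all positive weights fixed in advance, even for rank-one preferences. The obstruction is positivity: on the same instances, complex weights lose only a constant. We also determine the worst-case optimum of the factor $l^4\tilde r$ in the error bound of Chen and Bayati.

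**Key words:** recommender systems, matrix completion, non-uniform sampling, weighted trace norm, lower bounds

## 1. Introduction

A recommender system sees some user-product pairs far more often than others. If users and products are sampled independently, the remedy is known: weight the rows and columns inside the trace-norm penalty by their marginal probabilities (Salakhutdinov and Srebro 2010). A $d\times d$ matrix of rank $r$ can then be learned from $n$ observations with squared error of order $rd/n$, up to logarithms (Negahban and Wainwright 2012).

Marginals cannot describe how a user's interests affect what that user rates. Chen and Bayati (2021) therefore model the sampling probabilities as a low-rank matrix $P$ and penalize $\|\sqrt W\circ B\|_*$ for a general positive weight matrix $W$. Their error bound contains the factor $l^4\tilde r$. Here $l$ measures the multiplicative distance from $W$ to $P$, and $\tilde r$ is the rank of $\sqrt W\circ B^*$, where $B^*$ is the true preference matrix. They select $W$ by a semidefinite program designed to keep both quantities small.

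These goals can conflict, because low rank of $P$ does not imply low rank of its entrywise square root. This raises a question. *If the sampling matrix has low rank, how much of the cost of non-uniformity can a weight matrix remove?*

### 1.1. Our approach and contributions

Let $\mu$ be the ratio of the largest to the smallest entry of $P$. We show that the best positive weights reduce the worst-case cost from $\mu$ to $\sqrt\mu$, and that no smaller exponent is possible.

**A closed-form weight.** One step of Newton's iteration for $\sqrt P$ gives error $O(\sqrt\mu\,rd/n)$ for every $P$ of bounded rank. A variant gives $O((rd/n)^{2/3})$ with no lower bound on the sampling probabilities.

**A matching lower bound.** For each $\eta>0$, we construct sampling matrices of bounded rank on which every positive weight has worst-case error at least of order $\mu^{1/2-\eta}d/n$. This is a bound on the actual error of the estimator, and it allows a data-driven tuning parameter. On the same matrices, a complex weight attains $O(rd/n)$.

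**The limits of weight selection.** For bounded ranks, the worst-case value of $\min_W l^4\tilde r$ is of order exactly $\mu$, even when $W$ may depend on $B^*$. Keeping $l$ bounded can force $\tilde r$ to be of order at least $d^{1-\eta}$.

### 1.2. Other related work

For the unweighted trace norm with balanced marginals, the analysis of Klopp (2014) gives a prediction error linear in $\mu$. Under arbitrary sampling, smoothed margin weights (Foygel et al. 2011) and the max norm (Cai and Zhou 2016) give the rate $(rd/n)^{1/2}$, up to logarithms. Theorem 1 improves both guarantees when $P$ has bounded rank. Wang et al. (2021) also find a square-root dependence on the smallest probability, but for a reweighted loss and an unweighted error, at the slow rate. We know of no earlier lower bound that covers all entrywise weights.

Woodruff and Yasuda (2024) solve weighted low-rank approximation when the entrywise multiplier itself has low rank. In our problem only the square of the natural multiplier does. Exact entrywise square roots of low-rank matrices are known to be difficult (Fawzi et al. 2015, Gillis et al. 2026). Here we need an obstruction that survives polynomially large multiplicative errors.

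Our lower bound uses two existing ideas. Lemma 3 is a random-design counterpart of the noise barrier and large signal bias of Bellec (2018). Lemma 1 is a flat version of the regularity estimates for spherical averages of Lafforgue (2008) and Parcet et al. (2022).

### 1.3. Organization

Section 2 gives the model, Section 3 the results, and Section 4 the main steps of the analysis. Section 5 lists what remains open. The appendices contain the proofs.

## 2. Model and Problem

We write $\circ$ for the entrywise product. Squares, square roots, quotients, absolute values and inequalities of matrices are also entrywise. The trace, operator, Frobenius and maximum-entry norms are $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

### 2.1. Data Generating Model

Let $d\ge2$. Let $\mathcal B_r$ be the set of real $d\times d$ matrices with rank at most $r$ and entries in $[-1,1]$. For an unknown $B^*\in\mathcal B_r$ we observe
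$$y_i=\langle B^*,X_i\rangle+\epsilon_i,\qquad i=1,\dots,n.$$
Each $X_i$ equals $e_je_k^\top$ with probability $P_{jk}$, each $\epsilon_i$ is standard normal, and all these variables are independent. We measure error in the $L^2(\Pi)$ norm, $\|B\|_\Pi^2=\sum_{jk}P_{jk}B_{jk}^2$.

### 2.2. Sampling Model

The sampling matrix $P$ is known and has rank $r_P$. Its smallest and largest entries are $p_{\min}$ and $p_{\max}$.

**Assumption 1.** $p_{\max}\le\mu\,p_{\min}$.

### 2.3. Our Problem

Given a positive weight matrix $W$, put $Q=\sqrt W$ and
$$\widehat B\in\operatorname*{argmin}_{\|B\|_\infty\le1}\mathcal L(B),\qquad \mathcal L(B)=\frac1n\sum_{i=1}^n\big(y_i-\langle B,X_i\rangle\big)^2+\lambda\|Q\circ B\|_*.\tag{2.1}$$
This is the objective analyzed by Chen and Bayati, with the box constraint of Klopp (2014). It remains a convex program in the real matrix $B$ if $Q$ is any complex matrix with nonzero entries.

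Define
$$\widehat P=\frac1n\sum_iX_i,\qquad \Xi=\frac1n\sum_i\epsilon_iX_i,\qquad \tilde\Sigma=\Xi/Q.$$
We say that $\lambda$ *dominates the noise* if
$$\lambda\ge3\max\big\{\|\tilde\Sigma\|_{\rm op},\ \mathbb E\|\tilde\Sigma\|_{\rm op}\big\}.\tag{2.2}$$
The first requirement is the one imposed in both papers, and the second is its counterpart in expectation.

Our problem is to choose $W$, knowing $P$, $n$ and $r$, so as to minimize the worst-case error over $\mathcal B_r$.

## 3. Optimal Weights

### 3.1. Weight Matrix Construction

Let $M$ be a positive matrix of rank one. Starting from $\sqrt M$, one Newton step toward $\sqrt P$ gives
$$Q=\frac12\Big(\sqrt M+\frac{P}{\sqrt M}\Big),\qquad W=\frac{(P+M)^2}{4M}.\tag{3.1}$$
This $Q$ has rank at most $r_P+1$ and satisfies $Q^2\ge P$. We use two starting points:
$$M^{(1)}_{jk}=\sqrt{p_{\min}p_{\max}},\qquad M^{(2)}_{jk}=\Big(\frac{rd}n\Big)^{1/3}\Big(\xi_j+\frac1d\Big)\Big(\pi_k+\frac1d\Big).$$
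Here $\pi_k=\sum_jP_{jk}$ and $\xi_j=\max_{k:\pi_k>0}P_{jk}/\pi_k$.

### 3.2. Main Results: Recovery Guarantee and Lower Bound

**Theorem 1.** *Let $B^*\in\mathcal B_r$, and take $\lambda=C_0\sqrt{d/n}$ for a suitable absolute constant $C_0$.*

*(a) Suppose Assumption 1 holds and $n\ge\mu d\log^2d$. With probability at least $0.9$, the weight (3.1) with $M=M^{(1)}$ gives*
$$\|\widehat B-B^*\|_\Pi^2\le C\,r_P\sqrt\mu\ \frac{rd}n.$$

*(b) Suppose $n\ge8d\log^3d$, with no assumption on $p_{\min}$. With probability at least $0.9$, the weight (3.1) with $M=M^{(2)}$ gives*
$$\|\widehat B-B^*\|_\Pi^2\le C\,r_P\Big(\frac{rd}n\Big)^{2/3}.$$

This $\lambda$ dominates the noise with probability at least $0.95$. One might hope that further Newton steps, or some other weight, would improve the exponent in part (a). Our main theorem rules this out.

**Theorem 2.** *For every $\eta>0$ there are constants $c_\eta,C_\eta>0$ with the following property. For every $\mu\ge C_\eta$ there is an integer $m\le\mu^{C_\eta}$ such that, for every multiple $d\ge\mu^{C_\eta}$ of $m$, some $d\times d$ sampling matrix of rank at most $C_\eta$ satisfies Assumption 1 and both statements below.*

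*(a) Let $n\ge\mu^{C_\eta}d$. For every positive $W$ there is a $B^*\in\mathcal B_1$ such that, with probability at least $1/2$,*
$$\|\widehat B-B^*\|_\Pi^2\ge c_\eta\,\mu^{1/2-\eta}\,\frac dn\tag{3.2}$$
*simultaneously for all $\lambda$ that dominate the noise and all minimizers in (2.1). If $n\ge\mu^{C_\eta}d^2\log d$, this holds simultaneously for all $\lambda\ge0$.*

*(b) Let $n\ge\mu d\log^2d$ and $\lambda=C_0\sqrt{d/n}$. There is a complex $Q$ such that, for every $r$ and every $B^*\in\mathcal B_r$, with probability at least $0.9$,*
$$\|\widehat B-B^*\|_\Pi^2\le C_\eta\,\frac{rd}n.$$

All thresholds are polynomial in $\mu$. For $n\le d^2$ we may therefore take $\mu$ to be a small power of $n/d$. Positive weights then miss the rate $d/n$ by a polynomial factor, although both ranks are bounded.

**Remark 1.** Margin weights pay the full factor $\mu$. For $\mu>1$, even $d\ge C\mu^2$ and $n\ge C\mu^2d$, there is a rank-two $P$ satisfying Assumption 1 on which they obey (3.2) with right side $c\mu d/n$, for all $\lambda$ that dominate the noise.

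### 3.3. Limits of Weight Selection

Following Chen and Bayati, let $l$ be the smallest number with $P/l\le W\le lP$, and let $\tilde r=\operatorname{rank}(\sqrt W\circ B^*)$. We do not normalize $W$, since $\lambda$ absorbs its scale. In the next theorem $W$ may depend on $B^*$.

**Theorem 3.** *(a) Under Assumption 1, a multiple of the weight in Theorem 1(a) satisfies $l^4\tilde r\le(r_P+1)\,r\mu$ for every $B^*\in\mathcal B_r$.*

*(b) Let $B^*$ be the all-ones matrix. For every $\mu\ge C$ there is a sampling matrix of rank at most $28$, satisfying Assumption 1, for which every $W$ has $l^4\tilde r\ge c\mu$.*

*(c) Let $B^*$ be the all-ones matrix, and fix $\eta>0$ and $L\ge1$. For infinitely many $d$ there is a positive sampling matrix of rank at most $C_\eta$ for which every $W$ with $l\le L$ has $\tilde r\ge c_{\eta,L}\,d^{1-\eta}$.*

Part (c) says that every constant-factor approximation to the entrywise square root of a bounded-rank matrix can have nearly full rank.

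## 4. Key Steps of the Analysis

We first prove an upper bound for general weights. We then show that a statistically accurate positive weight yields a good solution of a deterministic matrix problem. Finally, we construct instances where that problem has no good solution.

**Step 1 (An upper bound).**

**Proposition 1.** *Let $Q$ be a real or complex matrix of rank $r_Q$. Suppose that*
$$P\le|Q|^2\le\kappa P+S,\qquad \min_{jk}|Q_{jk}|^2\ge\frac{\log^2d}{nd},$$
*where $S\ge0$ has entries summing to $\bar S$. Let $B^*\in\mathcal B_r$ and $\lambda=C_0\sqrt{d/n}$. With probability at least $0.9$,*
$$\|\widehat B-B^*\|_\Pi^2\le C\bigg(\kappa\,\frac{r_Qrd}n+\sqrt{\bar S\,\frac{r_Qrd}n}\bigg).$$

**Step 2 (A deterministic problem).** A *pattern* is a positive $m\times m$ matrix $p$ whose entries average to one. For a multiple $d$ of $m$, split the users and the products into $m$ equal groups each. This gives blocks $R_{ab}$, for $a,b\in\{1,\dots,m\}$. The *lift* of $p$ is the sampling matrix equal to $p_{ab}/d^2$ on $R_{ab}$. Define
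$$\Gamma(p)=\inf\bigg\{\frac1{m^2}\sum_{ab}\frac{p_{ab}}{q_{ab}^2}\ :\ 0<q\le\sqrt p,\ \ \|q\|_*\le m\bigg\}.\tag{4.1}$$
The objective measures the noise that a multiplier $q$ must suppress. The two constraints limit the bias it causes on a single block and on the whole matrix.

**Proposition 2.** *Let $P$ be the lift of $p$, and suppose Assumption 1 holds. Put $K=C\mu^2m^4$, and suppose $d\ge K$ and $n\ge Kd$. Call $\lambda\ge0$ admissible if it dominates the noise or if $n\ge Kd^2\log d$. For every positive $W$ there is a $B^*\in\mathcal B_1$ such that, with probability at least $1/2$,*
$$\|\widehat B-B^*\|_\Pi^2\ge c\,\Gamma(p)\,\frac dn$$
*for all admissible $\lambda$ and all minimizers. If $W$ is constant, $\Gamma(p)$ may be replaced by $1/\min_{ab}p_{ab}$.*

The weight $W$ need not be constant on blocks.

**Step 3 (A hard pattern).** Fix integers $h\ge1$ and $s\ge2h$. In this step, constants and the relation $\asymp$ may depend on $h$ and $s$.

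Let $\Omega\subset\mathbb C^s\times\mathbb C$ be the cube on which all real and imaginary parts lie in $[-\frac12,\frac12]$. For $u=(x,\alpha)$ and $v=(y,\beta)$ in $\Omega$, define
$$t(u,v)=\alpha-\beta+\frac1s\sum_{\nu=1}^sx_\nu y_\nu,\qquad G(z)=\operatorname{Re}(z^h).$$
The zero set of $G$ consists of $h$ distinct lines through the origin.

Partition $\Omega$ into $m=N^{2s+2}$ cubes of side $\delta=1/N$, with centers $u_1,\dots,u_m$. Put
$$F_{ab}=G\big(t(u_a,u_b)\big),\qquad p_{ab}=\frac{F_{ab}^2+\delta^2}{\Lambda},\tag{4.2}$$
where $\Lambda$ makes the average of $p$ equal to one. Each column of $p$, and each column of $F+\mathrm i\delta$, is a polynomial of degree at most $2h$ in the $2s+2$ real coordinates of $u_a$. Both matrices therefore have rank at most $\binom{2s+2+2h}{2h}$, whatever $N$ is.

We identify $m\times m$ matrices with step functions on $\Omega\times\Omega$. Since $G\circ t$ is Lipschitz and not identically zero,
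$$\Lambda\asymp1,\qquad \sqrt p\asymp|G(t)|+\delta,\qquad \frac{\max p}{\min p}\asymp N^2.\tag{4.3}$$

For a real matrix $q$, let $f_q$ be the density on $\mathbb C=\mathbb R^2$ of the image of $q(u,v)\,du\,dv$ under $t$. The next lemma shows that a small trace norm forces $f_q$ to be smooth.

**Lemma 1.** *The function $f_q$ is of class $C^s$. Its partial derivatives of order $s$ are bounded by $(2\pi s)^s\|q\|_*/m$.*

A multiplier that is feasible in (4.1) must be small near the $h$ lines. Positivity then forces it to be small on a whole disc around their intersection.

**Lemma 2.** *Let $f\ge0$ be of class $C^{2h}$ on $\mathbb R^2$, with partial derivatives of order $2h$ bounded by $D$. If $f\le f_0$ on $\{z:G(z)=0,\ |z|\le\rho\}$, then $f\le C_h(f_0+D\rho^{2h})$ on $\{|z|\le\rho\}$.*

The disc is large when $h$ is large, and the multiplier is too small there to suppress the noise. This gives the following bound.

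**Proposition 3.** *If $s=2h$ and $N\ge16^h$, the pattern (4.2) satisfies $\Gamma(p)\ge c_hN^{1-1/h}$.*

By (4.3), Propositions 2 and 3 yield the exponent $\frac12-\frac1{2h}$ in Theorem 2.

## 5. Conclusions

For sampling matrices of bounded rank, general positive weights reduce the worst-case exponent of $\mu$ from $1$ to $1/2$. The optimal exponent is attained by a formula that needs neither a pilot estimate nor a semidefinite program.

Some sampling matrices are easier. If $P=\sum_{\nu=1}^{r_+}P_\nu$ is a sum of nonnegative rank-one matrices, then $Q=\sum_\nu\sqrt{P_\nu}$ has rank at most $r_+$ and satisfies $P\le Q^2\le r_+P$. Proposition 1 gives error $Cr_+^2\,rd/n$ for $n\ge\mu d\log^2d$. The synthetic sampling matrices of Chen and Bayati have this form.

Several questions remain open:

- Theorem 2 concerns weights fixed before the data are seen. For weights built from an estimate of $B^*$, Theorem 3 limits the guarantee but not the actual error.
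- When $n<\mu^{C_\eta}d^2\log d$, we do not cover tuning parameters below the level (2.2).
- We do not know whether the exponent $2/3$ in Theorem 1(b) is optimal.
- We do not know whether complex weights remove the dependence on $\mu$ for every $P$ of bounded rank.

## Appendix A. Proof of Proposition 1

The argument follows the standard scheme of Klopp (2014).

**The noise.** Suppose a real $d\times d$ matrix has independent centered Gaussian entries with variances at most $v_{jk}$. By Bandeira and van Handel (2016, Theorem 3.1), its expected operator norm is at most
$$C\Big(\max_j\sum_kv_{jk}+\max_k\sum_jv_{jk}+\log d\,\max_{jk}v_{jk}\Big)^{1/2}.\tag{A.1}$$
Given the $X_i$, this applies to the real and imaginary parts of $\tilde\Sigma$, with $v_{jk}=\widehat P_{jk}/(n|Q_{jk}|^2)$.

Each entry, row sum and column sum of $v$ is a sum of independent terms in $[0,R]$, where $R=d/(n\log^2d)$. The entries have mean at most $1/n$, and the row and column sums have mean at most $d/n$. Any such sum $T$ satisfies $\mathbb Ee^{T/R}\le e^{2\mathbb ET/R}$. So the expected maximum of $L$ of them is at most twice the largest mean plus $R\log L$. Each of the three terms inside (A.1) therefore has expectation at most $Cd/n$.

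We can thus fix $C_0$ so that $\mathbb E\|\tilde\Sigma\|_{\rm op}\le\lambda/60$. By Markov's inequality, (2.2) holds with probability at least $0.95$. We work on this event.

**The basic inequality.** Write $\|\Delta\|_n^2=\sum_{jk}\widehat P_{jk}\Delta_{jk}^2$. Fix $\rho>0$ and suppose $\|\widehat B-B^*\|_\Pi\ge\rho$. By convexity, some point $B^*+\Delta$ of the segment from $B^*$ to $\widehat B$ satisfies
$$\|\Delta\|_\Pi=\rho,\qquad\|\Delta\|_\infty\le2,\qquad\mathcal L(B^*+\Delta)\le\mathcal L(B^*).$$

Let $E=Q\circ\Delta$. Let $E''$ be its two-sided projection onto the orthogonal complements of the column and row spaces of $Q\circ B^*$, and let $E'=E-E''$. Then $\operatorname{rank}E'\le2r_Qr$, $\|E'\|_F\le\|E\|_F$, and $\|Q\circ B^*+E''\|_*=\|Q\circ B^*\|_*+\|E''\|_*$. Comparing the two objective values gives
$$\|\Delta\|_n^2\le\tfrac23\lambda\|E\|_*+\lambda\|E'\|_*-\lambda\|E''\|_*.$$
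It follows that
$$\|\Delta\|_n^2+\tfrac13\lambda\|E\|_*\le2\lambda\|E'\|_*\le3\lambda A,\qquad A=\sqrt{r_Qr\,(\kappa\rho^2+4\bar S)}.\tag{A.2}$$

**From the sample to the population.** Let $\Psi\ge0$ be the supremum of $\|\Delta'\|_\Pi^2-\|\Delta'\|_n^2$ over all $\Delta'$ with $\|\Delta'\|_\infty\le2$ and $\|Q\circ\Delta'\|_*\le9A$. Symmetrization, the contraction inequality, and the comparison of Rademacher with Gaussian averages give
$$\mathbb E\Psi\le CA\,\mathbb E\|\tilde\Sigma\|_{\rm op}\le C\lambda A.$$
So $\Psi\le C\lambda A$ with probability at least $0.95$. Together with (A.2), this gives $\rho^2\le C\lambda A$. That inequality fails when $\rho^2$ is a large enough constant multiple of $\kappa r_Qrd/n+\sqrt{\bar Sr_Qrd/n}$, which proves the proposition. ∎

## Appendix B. Proof of Proposition 2

Let $\gamma=\Gamma(p)$, or $\gamma=1/\min p$ for the statement about constant weights. In both cases $1\le\gamma\le\mu$, because $p\ge1/\mu$ and the constant matrix $q=\mu^{-1/2}$ is feasible in (4.1). Put
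$$\rho^2=10^{-8}\,\gamma d/n,\qquad\theta=10^{-3}.$$
We take the absolute constant in $K$ large enough for all the estimates below. In particular, $1/n\le\rho^2\le\mu d/n\le\mu/K$.

We use $m^2+1$ *test matrices* in $\mathcal B_1$. The matrix $B^0$ equals $\theta$ everywhere. The matrix $B^{ab}$ equals $\theta$ on $R_{ab}$ and zero elsewhere. Their norms are $\|B^0\|_\Pi=\theta$ and $\|B^{ab}\|_\Pi=\theta\sqrt{p_{ab}}/m$.

Let $w_{ab}$ be a median of the entries of $Q$ on $R_{ab}$, and set
$$V=\frac1{m^2}\sum_{ab}\frac{p_{ab}}{w_{ab}^2}.$$

**Lemma 3.** *Let $B^*$ be a test matrix. With probability at least $0.9$, every admissible $\lambda$ and every corresponding minimizer with $\|\widehat B-B^*\|_\Pi\le\rho$ satisfy*
$$\lambda^2\ge\frac V{4nd}\qquad\text{and}\qquad\lambda\|Q\circ\widehat B\|_*\le200\,\rho\,\|B^*\|_\Pi.\tag{B.1}$$

*Proof.* Put $\Delta=\widehat B-B^*$. Let $I_{ab}$ be the set of entries of $R_{ab}$ where $Q\le w_{ab}$. Define the seminorm
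$$\mathcal N(A)^2=\sum_{ab}w_{ab}^{-2}\sum_{(j,k)\in I_{ab}}A_{jk}^2.$$
It is monotone in $|A|$ and satisfies $\mathcal N(A)\le\|A/Q\|_F$.

Fix $I=I_{ab}$, and write $P(I)\ge p_{ab}/(2m^2)$ for its probability. The sum $\sum_I\Xi_{jk}^2$ has mean $P(I)/n$. Expanding it into uncorrelated diagonal and off-diagonal terms bounds its variance by
$$n^{-4}\big(3nP(I)+2n^2P(I)^2/|I|\big).$$
The ratio of the variance to the squared mean is thus at most $6\mu m^2/n+4m^2/d^2$. By Minkowski's inequality, the same bound holds for the positive combination $\mathcal N(\Xi)^2$, whose mean is at least $V/(2n)$. So with probability at least $0.99$,
$$\mathcal N(\Xi)^2\ge V/(4n).\tag{B.2}$$

Next, the function $x\mapsto\mathcal L(x\widehat B)$ on $[0,1]$ is minimized at $x=1$. Its left derivative there is nonpositive, so
$$\lambda\|Q\circ\widehat B\|_*\le2\langle\Xi-\widehat P\circ\Delta,\widehat B\rangle\le2\langle\Xi,\widehat B\rangle-2\langle\widehat P\circ\Delta,B^*\rangle.\tag{B.3}$$

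*Case 1: $n<Kd^2\log d$.* Here $\lambda$ dominates the noise. Since $\|\tilde\Sigma\|_{\rm op}\ge\|\tilde\Sigma\|_F/\sqrt d\ge\mathcal N(\Xi)/\sqrt d$, the first claim follows from (B.2).

Put $Z=(\widehat P-P)\circ B^*$. Symmetrization, contraction and Gaussian comparison give
$$\mathbb E\|Z/Q\|_{\rm op}\le2\theta\sqrt{\pi/2}\ \mathbb E\|\tilde\Sigma\|_{\rm op}\le3\theta\,\mathbb E\|\tilde\Sigma\|_{\rm op}.$$
Also, $\langle Z,B^*\rangle$ has mean zero and variance at most $\|B^*\|_\Pi^2/n$. So with probability at least $0.98$,
$$\|Z/Q\|_{\rm op}\le300\,\theta\,\mathbb E\|\tilde\Sigma\|_{\rm op}\le\lambda/10,\qquad|\langle Z,B^*\rangle|\le10\rho\|B^*\|_\Pi.$$
Substitute the identity
$$\langle\widehat P\circ\Delta,B^*\rangle=\langle P\circ\Delta,B^*\rangle+\langle Z,\widehat B\rangle-\langle Z,B^*\rangle$$
into (B.3). Trace-norm duality and Cauchy–Schwarz yield
$$\lambda\|Q\circ\widehat B\|_*\le\big(\tfrac23+\tfrac15\big)\lambda\|Q\circ\widehat B\|_*+22\rho\|B^*\|_\Pi.$$
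This proves the second claim.

*Case 2: $n\ge Kd^2\log d$.* Now $nP_{jk}\ge(K/\mu)\log d$ for every entry. Chernoff and Gaussian tail bounds, together with Markov's inequality, show that with probability at least $0.97$,
$$\tfrac12P\le\widehat P\le2P,\qquad|\Xi|\le\tfrac12\widehat P,\qquad|\langle\Xi,B^*\rangle|\le\frac{10\|B^*\|_\Pi}{\sqrt n},\qquad\big\|\Xi/\sqrt P\big\|_F\le\frac{10d}{\sqrt n}.$$
Since $d^2/n\le\theta^2/(\mu m^2)\le\|B^*\|_\Pi^2$, we have $|\langle\Xi,\Delta\rangle|\le10\rho\|B^*\|_\Pi$. The right side of (B.3) is then at most $44\rho\|B^*\|_\Pi$, which proves the second claim.

For the first claim, optimality provides a matrix $U$ with $\|U\|_{\rm op}\le1$ such that
$$2(\Xi-\widehat P\circ\Delta)_{jk}=\lambda Q_{jk}U_{jk}\qquad\text{whenever }|\widehat B_{jk}|<1.$$
At every other entry $|\Delta_{jk}|\ge\frac12$, so $|\Xi_{jk}|\le\widehat P_{jk}|\Delta_{jk}|$. Hence $|\Xi|\le\frac\lambda2Q\circ|U|+2P\circ|\Delta|$ at all entries, and
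$$\mathcal N(\Xi)\le\tfrac12\lambda\sqrt d+2\mathcal N(P\circ\Delta).$$
Moreover,
$$\mathcal N(P\circ\Delta)^2\le\frac{m^2V\rho^2}{d^2}\le\frac{m^2\mu V}{nd}\le\frac V{64n}.$$
Combining these bounds with (B.2) gives $\lambda^2\ge V/(4nd)$. ∎

**Completing the proof.** Suppose the proposition fails with $c=10^{-8}$. Then, for each test matrix, some admissible $\lambda$ and some minimizer achieve error at most $\rho$ with probability greater than $1/2$. By Lemma 3, we can choose one realization for each test matrix in which this happens and (B.1) holds.

Call the resulting estimates $\widehat B^0$ and $\widehat B^{ab}$, and let $\lambda$ be the smallest of their tuning parameters. Then (B.1) holds for all the estimates with this single $\lambda$. Define
$$H=\frac{\lambda d}{\theta\rho}\,Q\circ\widehat B^0,\qquad H^{ab}=\frac{\lambda d}{\theta\rho}\,Q\circ\widehat B^{ab}.$$
By (B.1), $\|H\|_*\le200d$ and $\|H^{ab}\|_*\le200d\sqrt{p_{ab}}/m$.

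Call an entry of $R_{ab}$ *good* if both $\widehat B^0$ and $\widehat B^{ab}$ lie in $[\theta/2,3\theta/2]$ there, and *bad* otherwise. Since $P\ge1/(\mu d^2)$, each estimate errs by more than $\theta/2$ on at most $4\mu d^2\rho^2/\theta^2$ entries. The total number of bad entries is therefore at most
$$8m^2\mu d^2\rho^2/\theta^2\le d^2/(4m^2),$$
which is a quarter of one block. Define an $m\times m$ matrix by
$$q_{ab}=\frac{m^2}{d^2}\sum_{\text{good }(j,k)\in R_{ab}}H_{jk}.$$
It has three properties.

1. On good entries of $R_{ab}$ we have $0<H\le3H^{ab}$. By Cauchy–Schwarz, $q_{ab}\le3(m/d)\|H^{ab}\|_F\le600\sqrt{p_{ab}}$.

2. The matrix of full block averages of $H$ is $(m/d)O^\top HO$, where $O$ has orthonormal columns. Its trace norm is at most $200m$. Removing the bad entries changes the trace norm by at most
$$\frac{m^2}{d^2}\sum_{\rm bad}|H_{jk}|\le\frac{m^2}{d^2}\cdot\frac d{2m}\|H\|_F\le100m.$$
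So $\|q\|_*\le300m$.

3. At least a quarter of the entries of $R_{ab}$ are good and have $Q\ge w_{ab}$. So $q_{ab}\ge\lambda dw_{ab}/(8\rho)>0$.

Thus $q/600$ is feasible in (4.1), and
$$\Gamma(p)\le600^2\cdot\frac{64\rho^2V}{\lambda^2d^2}\le600^2\cdot256\,\frac{n\rho^2}d<\gamma.$$
This is a contradiction when $\gamma=\Gamma(p)$.

If $Q$ equals a constant $w$, then $V=w^{-2}$. Properties 1 and 3, applied at the smallest $p_{ab}$, give the same chain of inequalities with $1/\min p$ on the left. This is again a contradiction. ∎

## Appendix C. Proofs of Lemmas 1 and 2 and Proposition 3

**Proof of Lemma 1.** By the singular value decomposition, $q$ is a combination of products $\phi(u)\psi(v)$ of unit vectors in $L^2(\Omega)$. The coefficients are nonnegative and sum to $\|q\|_*/m$. It suffices to treat one such product, extended by zero outside $\Omega$.

For $\omega\in\mathbb C$, put $\phi_\omega(x)=\int\phi(x,\alpha)e^{\mathrm i\operatorname{Re}(\bar\omega\alpha)}d\alpha$, and define $\psi_\omega$ likewise. The image measure has Fourier transform
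$$\hat f(\omega)=\iint\phi_\omega(x)\,\psi_{-\omega}(y)\exp\Big(\frac{\mathrm i}s\operatorname{Re}\Big(\bar\omega\sum_\nu x_\nu y_\nu\Big)\Big)\,dx\,dy.$$
In real coordinates on $\mathbb R^{2s}$, the phase is $(|\omega|/s)\,x^\top O_\omega y$ for an orthogonal matrix $O_\omega$. Cauchy–Schwarz in $x$ and Plancherel's theorem in $y$ give
$$|\hat f(\omega)|\le\Big(\frac{2\pi s}{|\omega|}\Big)^s\|\phi_\omega\|_2\,\|\psi_{-\omega}\|_2.$$
Plancherel's theorem in $\alpha$ gives $\int\|\phi_\omega\|_2^2\,d\omega=(2\pi)^2$, and the same holds for $\psi$. Hence
$$(2\pi)^{-2}\int|\omega|^s|\hat f(\omega)|\,d\omega\le(2\pi s)^s.$$
Since $\hat f$ is also bounded, Fourier inversion proves the lemma. ∎

**Proof of Lemma 2.** By rescaling we may take $\rho=1$. For a real polynomial $T$ on $\mathbb R^2$ of degree less than $2h$, define
$$\Phi(T)=\max_{|z|\le1}\,(-T(z))_+\ +\max_{|z|\le1,\ G(z)=0}|T(z)|.$$
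Suppose $\Phi(T)=0$. Then $T$ is nonnegative on the disc and vanishes on $h$ distinct diameters, so its gradient vanishes on them too. Thus $T$ is divisible by the square of each of the $h$ corresponding linear forms. Its degree is less than $2h$, so $T=0$.

The function $\Phi$ is continuous and positively homogeneous on a finite-dimensional space. By compactness, $\max_{|z|\le1}|T|\le C_h\Phi(T)$ for all such $T$.

Now let $T$ be the Taylor polynomial of $f$ at the origin of degree $2h-1$. Then $|f-T|\le C_hD$ on the disc, so $\Phi(T)\le f_0+2C_hD$. The claim follows. ∎

**Two consequences.** From here on, constants may depend on $h$ and $s$. For uniform $u,v\in\Omega$, the difference $\alpha-\beta$ has density $(1-|\operatorname{Re}z|)_+(1-|\operatorname{Im}z|)_+$. The real and imaginary parts of $s^{-1}\sum_\nu x_\nu y_\nu$ lie in $[-\frac12,\frac12]$. Hence
$$\text{the density of }t\text{ is at most }1\text{ everywhere and at least }\tfrac1{16}\text{ on }\{|z|\le\tfrac14\}.\tag{C.1}$$

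Suppose $s=2h$ and $0\le q\le A\sqrt p$ for a scalar $A$. By (4.3), (C.1) and continuity, $f_q\le CA(|G|+\delta)$ everywhere. Lemmas 1 and 2 then give
$$f_q(z)\le C\Big(A\delta+\rho^{2h}\frac{\|q\|_*}m\Big)\qquad\text{for }|z|\le\rho.\tag{C.2}$$

**Proof of Proposition 3.** Let $q$ be feasible in (4.1). Take $\rho=\delta^{1/(2h)}\le\frac14$, and let $\mathcal D=\{(u,v):|t(u,v)|\le\rho\}$. By (C.2) with $A=1$,
$$\int_{\mathcal D}q\le C\delta\rho^2.$$
By (4.3), (C.1) and the homogeneity of $G$,
$$\int_{\mathcal D}p^{1/3}\ge c\int_{|z|\le\rho}|G(z)|^{2/3}dz\ge c\rho^{2+2h/3}.$$
Hölder's inequality now gives
$$\frac1{m^2}\sum_{ab}\frac{p_{ab}}{q_{ab}^2}\ \ge\ \int_{\mathcal D}\frac p{q^2}\ \ge\ \frac{\big(\int_{\mathcal D}p^{1/3}\big)^3}{\big(\int_{\mathcal D}q\big)^2}\ \ge\ c\,\frac{\rho^{2+2h}}{\delta^2}\ =\ c\,\delta^{-1+1/h}.\qquad∎$$

## Appendix D. Proofs of the Theorems

**Proof of Theorem 1.** For (a), let $x=\sqrt{P_{jk}/M^{(1)}_{jk}}$, which lies in $[\mu^{-1/4},\mu^{1/4}]$. Then
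$$1\le\frac{Q_{jk}^2}{P_{jk}}=\frac{(x+1/x)^2}4\le\sqrt\mu.\tag{D.1}$$
Also $Q^2\ge p_{\min}\ge1/(\mu d^2)\ge\log^2d/(nd)$. Apply Proposition 1 with $\kappa=\sqrt\mu$ and $S=0$.

For (b), we first show that $\sum_j\xi_j\le r_P$. This is a total sensitivity bound in the sense of Langberg and Schulman (2010). Let $k(j)$ attain the maximum that defines $\xi_j$. The matrix with $(j',j)$ entry $P_{j'k(j)}/\pi_{k(j)}$ is column-stochastic and has rank at most $r_P$. Its eigenvalues have modulus at most one, so its trace $\sum_j\xi_j$ is at most $r_P$.

Put $\tau=(rd/n)^{1/3}$ and $M=M^{(2)}$. Then $M\ge\tau P$, and the entries of $M$ sum to at most $2(r_P+1)\tau$. Moreover,
$$Q^2\le\frac P\tau+M,\qquad Q^2\ge\frac M4\ge\frac\tau{4d^2}\ge\frac{\log^2d}{nd},$$
where the last inequality uses $n\ge8d\log^3d$. Apply Proposition 1 with $\kappa=1/\tau$ and $S=M$. ∎

**Proof of Theorem 2.** Choose an integer $h\ge1/(2\eta)$ and let $s=2h$. By (4.3), the pattern (4.2) has $\max p/\min p\le C_hN^2$ for some $C_h\ge1$. Take $N=\lfloor\sqrt{\mu/C_h}\rfloor$, and let $P$ be the lift of $p$. It satisfies Assumption 1 and has rank at most $\binom{6h+2}{2h}$.

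For large $\mu$ we have $N\ge16^h$, $m\le\mu^{s+1}$ and $K\le\mu^{4s+7}$. Proposition 3 gives $\Gamma(p)\ge c_\eta\mu^{1/2-\eta}$, so Proposition 2 proves (a).

For (b), let $Q$ equal $(F_{ab}+\mathrm i\delta)/(d\sqrt\Lambda)$ on $R_{ab}$. Then $|Q|^2=P$, and $Q$ obeys the same rank bound. Apply Proposition 1 with $\kappa=1$ and $S=0$. ∎

**Proof of Remark 1.** Lift the pattern $\frac2{1+\mu}\begin{pmatrix}1&\mu\\\mu&1\end{pmatrix}$. Its marginals are uniform, so the margin weight is constant. The last statement of Proposition 2 applies with $1/\min p=(1+\mu)/2$. ∎

**Proof of Theorem 3.** For (a), multiply the weight of Theorem 1(a) by $\mu^{-1/4}$. By (D.1), $l\le\mu^{1/4}$. Also $\tilde r\le(r_P+1)r$.

For (b) and (c), use the pattern (4.2) with $h=1$ and $d=m$, and put $q=d\sqrt W$. Since $B^*$ is the all-ones matrix, $q$ has rank $\tilde r$. We have
$$\sqrt{p/l}\le q\le\sqrt{lp},\qquad\frac{\|q\|_*}m\le\sqrt{\tilde r}\,\frac{\|q\|_F}m\le\sqrt{l\tilde r}.$$
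By (4.3), (C.1) and continuity, every real $z$ with $|z|\le\frac14$ satisfies
$$c\,l^{-1/2}(|z|+\delta)\le f_q(z)\le C\,l^{1/2}(|z|+\delta).\tag{D.2}$$

For (b), take $s=2$, so that the rank is at most $\binom82=28$. Choose $N\asymp\sqrt\mu$ as in the proof of Theorem 2, with $N\ge16$. For $0<\rho\le\frac14$, (C.2) and (D.2) give
$$c\,l^{-1/2}\rho\le f_q(\rho)\le C\,l^{1/2}\big(\delta+\rho^2\sqrt{\tilde r}\big).$$
Taking $\rho=\delta^{1/2}\tilde r^{-1/4}$ yields $l^4\tilde r\ge c\delta^{-2}\ge c\mu$.

For (c), choose $s\ge2$ with $2/(s+1)\le\eta$. We claim that $\tilde r\delta^{2s-2}$ is bounded away from zero over all $N$ and all $W$ with $l\le L$. Otherwise it tends to zero along some sequence, on which necessarily $N\to\infty$.

Along that sequence, consider the functions $g(x)=f_q(\delta x)/\delta$ of a real variable. By Lemma 1,
$$\|g^{(s)}\|_\infty\le C\delta^{s-1}\sqrt{L\tilde r}\longrightarrow0.$$
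By (D.2), $g(x)\asymp1+|x|$ for $|x|\le N/4$, with constants depending only on $s$ and $L$. The Taylor polynomials of $g$ at zero of degree $s-1$ are therefore uniformly bounded on $[-1,1]$. A subsequence converges to a polynomial $T$ with $T(x)\asymp1+|x|$ on all of $\mathbb R$. The upper bound forces $T$ to be affine, and no affine function satisfies the lower bound on both half-lines.

This contradiction proves the claim. Since $d=\delta^{-(2s+2)}$, we conclude that
$$\tilde r\ge c_{\eta,L}\,d^{(s-1)/(s+1)}\ge c_{\eta,L}\,d^{1-\eta}.\qquad∎$$
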